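# Proximal Points and Minimal Geodesics on Complete Hilbert Manifolds Exist Outside a Set of Infinite Topological Codimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $M$ be a connected, geodesically complete Riemannian manifold modeled on a separable infinite dimensional Hilbert space. Let $f$ be proper, lower semicontinuous and bounded below on a closed subset of $M$. We prove that $f+\frac12d(q,\cdot)^2$ satisfies the Palais–Smale condition at its lowest level, and attains its minimum, for all $q$ outside a countable union of Z-sets. Thus an arbitrarily small continuous perturbation moves any compact family of points $q$ entirely off the exceptional set. Then, we strengthen Ekeland's infinite dimensional Hopf–Rinow theorem in two ways: the points which cannot be joined to a given point by a minimal geodesic lie in a countable union of Z-sets, and they are nowhere dense. Moreover, up to a homeomorphism, every Z-set of a complete manifold consists of such points, and on a flat manifold such points need not form a Haar null set.

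**Keywords** Palais–Smale condition · Variational principle · Hopf–Rinow theorem · Z-set · Cut locus · Riemannian manifolds

## 1 Introduction

The Palais–Smale condition is the usual substitute for compactness in infinite dimensional optimization. In [1], Hosseini and Pouryayevali formulated it for lower semicontinuous functions on closed subsets of Riemannian manifolds modeled on a Hilbert space. They showed that, on a complete manifold, a function which is bounded below and satisfies the condition at its lowest level has a minimizer. This leaves the question of how often the condition holds.

The question arises already for shortest paths. In finite dimensions, the Hopf–Rinow theorem provides a minimal geodesic between any two points of a complete connected manifold. In [2], Grossman observed that this fails on an ellipsoid of a Hilbert space, and in [3] Atkin found two points of a complete manifold which are joined by no geodesic at all. In [4], Ekeland proved that the points joined to a given point by a unique minimal geodesic contain a dense $G_\delta$ set. Results of the same type hold for nearest points [5] and for perturbed minimization problems [6, 7]; see [8] for related density results on manifolds. For nearest points in uniformly convex spaces the exceptional set is $\sigma$-porous [9]. Connectedness of the set of points of approximative compactness has also been studied, notably by Konyagin; see the survey [10]. Variational principles with a continuous parameter were obtained in [11, 12] under convexity assumptions.

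For the geometry of Hilbert manifolds we refer to [13]. Recently, Maier [14] showed that the full Hopf–Rinow conclusion can be restored by a conformal change of the metric, and a criterion adapted to hydrodynamics was studied in [15]. To our knowledge, Ekeland's theorem has remained the strongest statement for an arbitrary complete metric.

Baire category and porosity do not distinguish nonexistence of minimizers from nonuniqueness. Nonuniqueness occurs along hypersurfaces, so a curve of problems cannot in general avoid it. In this paper, we prove that nonexistence can be avoided by families of any dimension. We consider the proximal problem

$$\min_{x\in S}\ f(x)+\tfrac12 d(q,x)^2, \tag{1}$$

where $S$ is a closed subset of a connected, geodesically complete, separable Hilbert manifold $M$, and $f$ is proper, lower semicontinuous and bounded below on $S$. We show that, outside a countable union of Z-sets of parameters $q$, every minimizing sequence has a convergent subsequence. Z-sets are the topological counterpart of closed subspaces of infinite codimension. By a theorem of Anderson [16], the remaining parameters form a space homeomorphic to $M$. No convexity, curvature or Fredholm assumption is made, and geodesic completeness is strictly weaker than completeness in this setting [17].

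In particular, minimal geodesics from a given point exist outside a countable union of Z-sets. We also prove that they exist, are unique and depend smoothly on their endpoints on an *open* dense set, in place of the dense $G_\delta$ set of [4]. There is no corresponding statement in the sense of measure, as we show by adapting an idea of [18].

Sect. 2 contains the preliminaries and the main tool, a variational principle for infima of families of differentiable functions. In Sect. 3, this principle is applied to problem (1) and to sets with at most one nearest point. Sect. 4 deals with minimal geodesics and with the sharpness of the results.

## 2 Negligible Sets

Our references for Riemannian manifolds are [19, 20]. Throughout, $H$ is a separable infinite dimensional real Hilbert space with a fixed orthonormal basis, and $Q_n$ is the orthogonal projection which annihilates the first $n$ basis vectors and fixes the others. Manifolds are $C^\infty$, separable, metrizable and modeled on $H$. Riemannian metrics are $C^\infty$ and induce the topology of the tangent spaces.

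The letter $M$ denotes a connected Riemannian manifold, with distance $d$, which is *geodesically complete*; that is, $\exp$ is defined on all of $TM$. Every complete manifold has this property. Paths are piecewise $C^1$ and, unless otherwise stated, are defined on $[0,1]$. A geodesic is *minimal* iff its length equals the distance between its endpoints. Any path of constant speed with this property is a geodesic.

**Remark 2.1** Every compact subset of $M$ has a neighborhood $V$ which admits a *normal radius* $r>0$. By this we mean the following. For $x\in V$, the map $\exp_x$ is a diffeomorphism of the open $r$-ball of $T_xM$ onto the metric ball $B_r(x)$. Its inverse $\log_xy$ is smooth in $(x,y)$, and $t\mapsto\exp_x(t\log_xy)$ is the unique minimal geodesic from $x$ to $y$. For $x,y\in V$ with $d(x,y)<r$, the function $\frac12d^2$ is smooth near $(x,y)$, and its gradient in the first variable is $-\log_xy$.

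For a compact metric space $K$ and a manifold $X$, let $C(K,X)$ be the space of continuous maps with the compact-open topology.

**Definition 2.1** A closed subset $A$ of a Riemannian manifold $X$ is a *Z-set* iff, for every compact metric space $K$, the maps with values in $X\setminus A$ are dense in $C(K,X)$. A countable union of Z-sets is called *negligible*.

Negligible sets are meager. A hyperplane of $H$ is nowhere dense and porous, but it is not negligible. If $A$ is negligible in $X$ and $U\subset X$ is open, then $A\cap U$ is negligible in $U$.

Let us recall what we need from infinite dimensional topology.

**Theorem 2.1** *Let $A$ be a negligible subset of a Riemannian manifold $X$.*

(i) *For every compact metric space $K$, the maps with values in $X\setminus A$ form a dense $G_\delta$ subset of $C(K,X)$.*

(ii) (Anderson [16]) *For every open cover of $X$, there is a homeomorphism $\Phi:X\to X\setminus A$ such that, for each $x$, some member of the cover contains both $x$ and $\Phi(x)$.*

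(iii) (Chapman [21]) *If $A$ is a Z-set, then some homeomorphism of $X$ onto $X\times H\times H$ maps $A$ into $X\times H\times\{0\}$.*

Part (i) follows from Baire's theorem, since $X$, and hence $C(K,X)$, is completely metrizable. The papers [16, 21] use the model space $\mathbb R^{\mathbb N}$, which is homeomorphic to $H$ [22]. They work with closed sets $A$ such that $U\setminus A$ is nonempty and homotopically trivial for every nonempty, homotopically trivial open set $U$. Our Z-sets have this property. Indeed, a map of a sphere into $U\setminus A$ extends to a map of the ball into $U$, which can be pushed slightly off $A$. The old and new boundary maps are then homotopic in $U\setminus A$ along short geodesics.

In the rest of this section, $\Omega\subset H$ is open and $(h_i)_{i\in I}$ is a nonempty family of real $C^1$ functions on $\Omega$ satisfying the following assumption.

**(H)** The functions $h_i$ have a common Lipschitz constant $L>0$, their gradients are equicontinuous at each point of $\Omega$, and $u:=\inf_ih_i$ is finite.

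The functions $g_i:=h_i-u$ are then nonnegative and $2L$-Lipschitz. We measure the lack of compactness of the almost active gradients by

$$\rho(y):=\inf_{n\in\mathbb N,\ \beta>0}\ \sup\bigl\{\|Q_n\nabla h_i(y)\| : g_i(y)<\beta\bigr\}\in[0,L].$$

**Lemma 2.1** *Assume* (H).

(i) *We have $\rho(y)=0$ if and only if $(\nabla h_{i_n}(y))$ has a convergent subsequence whenever $h_{i_n}(y)\to u(y)$.*

(ii) *If $\rho<r$ on a compact set $C\subset\Omega$, then there are $N\in\mathbb N$, $\beta>0$ and a neighborhood $W$ of $C$ such that*

$$y\in W,\quad g_i(y)<\beta\quad\Longrightarrow\quad\|Q_N\nabla h_i(y)\|<r. \tag{2}$$

*In particular, $\rho$ is upper semicontinuous.*

*Proof* (i) Let $\rho(y)=0$ and $g_{i_n}(y)\to0$. For each $\varepsilon>0$, the bounded sequence $(\nabla h_{i_n}(y))$ eventually lies within $\varepsilon$ of a finite dimensional subspace, so it is totally bounded. If $\rho(y)>0$, choose $i_n$ with $g_{i_n}(y)<1/n$ and $\|Q_n\nabla h_{i_n}(y)\|>\rho(y)/2$. These gradients have no convergent subsequence.

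(ii) For $y_0\in C$, choose $r_0<r$, $N_0$ and $\beta_0>0$ such that $g_i(y_0)<2\beta_0$ implies $\|Q_{N_0}\nabla h_i(y_0)\|\le r_0$. By (H), the implication (2) holds with $N_0$ and $\beta_0$ near $y_0$. Cover $C$ by finitely many such neighborhoods, and take the largest $N_0$ and the smallest $\beta_0$. □

The next lemma is the main step. We divide the parameter space into small cells. In each cell we select, among the functions whose gradients have a large tail, one with almost the lowest value, and we move against its tail. The selected function then decreases by a definite amount. A gradient whose tail lies still farther out is almost orthogonal to the displacement, so its function hardly decreases and cannot be almost active afterwards.

**Lemma 2.2** *For every $m\in\mathbb N$, there is $\theta\in(0,1)$ with the following property. Assume* (H). *Let $K\subset\mathbb R^m$ be compact, and let $\alpha:K\to\Omega$ be continuous with $\rho\circ\alpha<r$. Then $\alpha$ is a uniform limit of continuous maps $\alpha':K\to\Omega$ with $\rho\circ\alpha'<\theta r$.*

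*Proof* Set

$$a:=\frac{r}{10(m+1)},\qquad s:=\sqrt{r^2-a^2},\qquad b:=\frac{r-s}{2},\qquad \theta:=\frac{s+b}{r}.$$

Then $\theta<1$ depends only on $m$, and $0<b\le a$ and $s/(m+1)>9a$.

Let $C:=\alpha(K)$, and take $N$ and $\beta$ as in (2). Let $\delta>0$ be so small that $(2L+a)\delta<\beta$ and that, for all $y\in C$, $\|w\|\le\delta$ and $i\in I$,

$$y+w\in\Omega,\qquad \|\nabla h_i(y+w)-\nabla h_i(y)\|<b/2. \tag{3}$$

This is possible by equicontinuity and the compactness of $C$. For the same $y$, $w$ and $i$, it follows that

$$|h_i(y+w)-h_i(y)-\langle\nabla h_i(y),w\rangle|\le a\delta. \tag{4}$$

The set $K$ has arbitrarily fine finite open covers in which no point belongs to more than $m+1$ members. Choose such a cover $(U_j)$ so that, for all $t,t'\in U_j$ and $i\in I$,

$$|g_i(\alpha(t))-g_i(\alpha(t'))|\le a\delta,\qquad \|\nabla h_i(\alpha(t))-\nabla h_i(\alpha(t'))\|\le a. \tag{5}$$

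Let $(\lambda_j)$ be a continuous partition of unity subordinate to it. With $\inf\emptyset=+\infty$, define

$$\mu_j(n):=\inf\bigl\{g_i(\alpha(t)) : t\in U_j,\ i\in I,\ \|Q_n\nabla h_i(\alpha(t))\|>s\bigr\}.$$

This is nondecreasing in $n$; let $\mu_j\in[0,+\infty]$ be its limit. Number the cover so that $\mu_j<\beta$ exactly for $j=1,\dots,l$, where $l=0$ is allowed. Choose $n_0\ge N$ with

$$\mu_j(n_0)>\mu_j-a\delta,\qquad j=1,\dots,l. \tag{6}$$

For $j=1,\dots,l$ in turn, we make the following choices. Since $\mu_j(n_{j-1})\le\mu_j<\beta$, there are $t_j\in U_j$ and $i_j\in I$ such that $\xi_j:=\nabla h_{i_j}(\alpha(t_j))$ satisfies $\|Q_{n_{j-1}}\xi_j\|>s$ and

$$g_{i_j}(\alpha(t_j))<\min\{\beta,\ \mu_j+a\delta\}. \tag{7}$$

Take $n_j>n_{j-1}$ with $\|(Q_{n_{j-1}}-Q_{n_j})\xi_j\|>s$, and let $v_j$ be the unit vector in the direction of $(Q_{n_{j-1}}-Q_{n_j})\xi_j$.

The vectors $v_1,\dots,v_l$ are orthonormal and lie in the range of $Q_N-Q_{n_l}$. By (2) and (7), $\|Q_N\xi_j\|<r$. Therefore

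$$\langle\xi_j,v_j\rangle>s,\qquad \sum_{k\ne j}\langle\xi_j,v_k\rangle^2\le r^2-s^2=a^2. \tag{8}$$

Now, define

$$v(t):=\sum_{j=1}^l\lambda_j(t)v_j,\qquad \alpha'(t):=\alpha(t)-\delta v(t).$$

We have $\|v(t)\|\le1$, and $\delta$ can be taken arbitrarily small. So it suffices to show that $\rho\circ\alpha'<\theta r$.

Suppose that $\rho(y')\ge\theta r=s+b$ for some $y'=\alpha'(t)$, and write $y=\alpha(t)$. For every $n$, there is $i\in I$ with $g_i(y')<a\delta$ and $\|Q_n\nabla h_i(y')\|>s+b/2$. By (3) and the Lipschitz bound on $g_i$, this index satisfies

$$g_i(y')<a\delta,\qquad g_i(y)<(2L+a)\delta,\qquad \|Q_n\nabla h_i(y)\|>s. \tag{9}$$

Hence $\mu_j\le(2L+a)\delta<\beta$ whenever $t\in U_j$. In particular, there is $j\le l$ with $\lambda_j(t)\ge1/(m+1)$. We fix this $j$ and estimate $u(y')$ from both sides.

Take $i$ as in (9) with $n=n_l$. By (2) and (9), $\|(Q_N-Q_{n_l})\nabla h_i(y)\|\le a$, so $|\langle\nabla h_i(y),v(t)\rangle|\le a$. By (6), $g_i(y)\ge\mu_j(n_l)>\mu_j-a\delta$. Using (4), we obtain

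$$u(y')>h_i(y')-a\delta\ge h_i(y)-3a\delta>u(y)+\mu_j-4a\delta.$$

On the other hand, (8) gives $\langle\xi_j,v(t)\rangle\ge s/(m+1)-a>8a$. By (5) and (7), it follows that $\langle\nabla h_{i_j}(y),v(t)\rangle>7a$ and $g_{i_j}(y)<\mu_j+2a\delta$. Using (4) again,

$$u(y')\le h_{i_j}(y')<h_{i_j}(y)-6a\delta<u(y)+\mu_j-4a\delta.$$

The two estimates contradict each other. □

We can now prove the variational principle. Its setting is essentially the one in which Ekeland and Lebourg [6] proved generic differentiability of $u$.

**Theorem 2.2** *Assume* (H). *For every $\varepsilon>0$, the set $\{\rho\ge\varepsilon\}$ is a Z-set of $\Omega$. Consequently, $\{\rho>0\}$ is negligible.*

*Proof* The set is closed in $\Omega$ by Lemma 2.1. Let $\alpha\in C(K,\Omega)$, where $K$ is a compact metric space. The maps $\alpha_m:=(\mathrm{Id}-Q_m)\circ\alpha$ converge uniformly to $\alpha$. For large $m$, the set $K_m:=\alpha_m(K)$ is a compact subset of $\Omega$ which lies in an $m$-dimensional subspace.

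Starting from the inclusion $K_m\to\Omega$ and $r=2L$, apply Lemma 2.2 repeatedly. The domain $K_m$ does not change, so neither does $\theta$. After finitely many steps, we obtain a continuous map $\psi:K_m\to\Omega$, as close to the inclusion as we wish, with $\rho\circ\psi<\varepsilon$. Then $\psi\circ\alpha_m$ is the required approximation of $\alpha$. □

As a first consequence, we get a counterpart of Stegall's principle [7] in Hilbert space.

**Corollary 2.1** *Let $S\subset H$ be closed and bounded, and let $f:S\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and bounded below. For all $y$ outside a negligible subset of $H$, every minimizing sequence of $f+\langle y,\cdot\rangle$ on $S$ has a subsequence converging to a minimizer.*

*Proof* Apply Theorem 2.2 and Lemma 2.1(i) to $h_x(y):=f(x)+\langle y,x\rangle$, $x\in\operatorname{dom}(f)$, for which $\nabla h_x=x$. □

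## 3 A Perturbed Minimization Problem

In this section, $S\subset M$ is closed and $f:S\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and bounded below. We extend $f$ by $+\infty$ outside $S$ and, after adding a constant, assume that $f\ge0$.

Since the distance in (1) is itself an infimum which need not be attained, we minimize over paths. Set

$$J(\gamma):=\frac12\int_0^1\|\dot\gamma\|^2\,dt+f(\gamma(1)),\qquad u(q):=\inf_{\gamma(0)=q}J(\gamma).$$

Then $u(q)$ is the optimal value of (1). The function $\sqrt{2u}$ is 1-Lipschitz, being the infimum of the 1-Lipschitz functions $(2f(x)+d(\cdot,x)^2)^{1/2}$.

**Definition 3.1** A sequence of paths $(\gamma_n)$ is *minimizing at* $q$ iff $\gamma_n(0)\to q$ and $J(\gamma_n)\to u(q)$. We denote by $G$ the set of points $q$ at which every minimizing sequence has a subsequence converging uniformly to a geodesic $c$ with $J(c)=u(q)$.

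Such a geodesic is minimal, and $c(1)$ solves (1).

**Lemma 3.1** *Every sequence which is minimizing at $q$ has a subsequence such that, for some $\ell\le\sqrt{2u(q)}$,*

$$d(\gamma_n(t),\gamma_n(t'))\to\ell|t-t'|\quad\text{uniformly in }t,t'\in[0,1]. \tag{10}$$

*Proof* Let $\ell_n:=d(\gamma_n(0),\gamma_n(1))$. Since $\ell_n^2\le2J(\gamma_n)$, we may assume that $\ell_n\to\ell\le\sqrt{2u(q)}$. The length of $\gamma_n$ is at least $\ell_n$, so

$$\int_0^1(\|\dot\gamma_n\|-\ell_n)^2\,dt\le\int_0^1\|\dot\gamma_n\|^2\,dt-\ell_n^2\le2\bigl(J(\gamma_n)-u(\gamma_n(0))\bigr)\to0.$$

Hence $d(\gamma_n(t),\gamma_n(t'))\le\ell|t-t'|+o(1)$ uniformly. For $t<t'$, the reverse inequality follows by applying this bound on $[0,t]$ and $[t',1]$ and using $\ell_n\to\ell$. □

The following lemma replaces local compactness. It allows convergence to propagate along a geodesic.

**Lemma 3.2** *Let $c$ be a geodesic of speed $\ell$, and let $t_1$ lie strictly between $t_0$ and $t_2$. Assume that $\ell|t_2-t_1|$ is smaller than a normal radius near $c(t_1)$. If*

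$$d(c(t_0),z_n)\to\ell|t_2-t_0|\quad\text{and}\quad d(c(t_1),z_n)\to\ell|t_2-t_1|,$$

*then $z_n\to c(t_2)$.*

*Proof* We may assume that $\ell>0$ and $t_0<t_1<t_2$. Set $y:=c(t_1)$, $e:=\dot c(t_1)/\ell$ and $b:=\ell(t_2-t_1)$. For small $\eta>0$, the function $d(c(t_1-\eta),\cdot)$ is smooth near $y$, with value $\ell\eta$ and gradient $e$ at $y$. The triangle inequality therefore gives

$$d(c(t_0),\exp_yw)\le\ell(t_1-t_0)+\langle e,w\rangle+o(\|w\|).$$

For large $n$, the vector $w_n:=\log_yz_n$ is defined, and $\|w_n\|\to b$. Passing through the point $\exp_y(\sigma w_n)$, where $0<\sigma<1$, we get

$$d(c(t_0),z_n)\le\ell(t_1-t_0)+\sigma\langle e,w_n\rangle+o(\sigma)+(1-\sigma)\|w_n\|,$$

with $o(\sigma)$ uniform in $n$. Letting $n\to\infty$ and then $\sigma\to0$ yields $\liminf\langle e,w_n\rangle\ge b$. Hence $\|w_n-be\|\to0$, and $z_n\to\exp_y(be)=c(t_2)$. □

We come to the first main result. In [4], Ekeland deduced the existence of a minimal geodesic from differentiability of the distance. We follow that scheme, with the weaker condition $\rho=0$ in place of differentiability.

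**Theorem 3.1** *Let $M$ be connected and geodesically complete, let $S\subset M$ be closed, and let $f$ be proper, lower semicontinuous and bounded below on $S$. Then $M\setminus G$ is negligible. In particular, $G$ is homeomorphic to $M$ and, for every compact metric space $K$, the maps with values in $G$ form a dense $G_\delta$ subset of $C(K,M)$.*

*Proof* First, we represent $u$ locally as in Sect. 2. Fix $q_0\in M$. Choose a chart neighborhood $V$ of $q_0$, identified with an open subset of $H$, with the following two properties: its diameter is smaller than a normal radius on $V$, and $d^2$ has bounded first and second derivatives on $V\times V$. Let $R>\sqrt{2u(q_0)}$. Choose $\tau\in(0,1)$ and an open ball $\Omega$ of the chart, centered at $q_0$, such that

$$\sqrt{2u(q)}<R\quad\text{and}\quad B_{\tau R}(q)\subset V\qquad\text{for all }q\in\Omega.$$

Let $I$ be the set of paths $\gamma$ with $\gamma(\tau)\in V$ and $J(\gamma)<\infty$. For $\gamma\in I$ and $q\in\Omega$, let $\gamma^q$ be obtained by replacing $\gamma|_{[0,\tau]}$ with the minimal geodesic from $q$ to $\gamma(\tau)$. Set

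$$h_\gamma(q):=J(\gamma^q)=\frac{d(q,\gamma(\tau))^2}{2\tau}+\frac12\int_\tau^1\|\dot\gamma\|^2\,dt+f(\gamma(1)).$$

These functions have uniformly bounded first and second derivatives on $\Omega$, and $h_\gamma\ge u$. Moreover, $h_\gamma(\gamma(0))\le J(\gamma)$ if $\gamma(0)\in\Omega$.

Let $(\gamma_n)$ be minimizing at $q\in\Omega$. Lemma 3.1, applied to subsequences, shows that $\gamma_n\in I$ for large $n$. The preceding inequalities then give $h_{\gamma_n}(q)\to u(q)$. Thus $u=\inf_{\gamma\in I}h_\gamma$ on $\Omega$, and (H) holds. Note that

$$dh_\gamma(q)=-\tau^{-1}\langle\log_q\gamma(\tau),\cdot\rangle_q. \tag{11}$$

Next, we claim that $G\cap\Omega=\{\rho=0\}$. Let $q\in G\cap\Omega$ and $h_{\gamma_n}(q)\to u(q)$. Then $(\gamma_n^q)$ is minimizing at $q$, so a subsequence of $(\gamma_n(\tau))$ converges to a point of $B_{\tau R}(q)$. By (11) and Lemma 2.1(i), $\rho(q)=0$.

Conversely, let $\rho(q)=0$, and let $(\gamma_n)$ be minimizing at $q$. Passing to a subsequence, we may assume (10) and, by (11), that $\log_q\gamma_n(\tau)\to\tau v$ for some $v\in T_qM$. Then $\|v\|=\ell$. By geodesic completeness, $c(t):=\exp_q(tv)$ is defined on $[0,1]$.

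Let $T$ be the set of $t\in[0,1]$ with $\gamma_n(t)\to c(t)$. It contains $0$ and $\tau$. Let $r$ be a normal radius on a neighborhood of $c([0,1])$. If $t_0,t_1\in T$, if $t_1$ lies strictly between $t_0$ and $t_2\in[0,1]$, and if $\ell|t_2-t_1|<r$, then $t_2\in T$ by (10) and Lemma 3.2. Starting from $(t_0,t_1)=(0,\tau)$, we get $[\tau,1]\subset T$ in finitely many steps. Starting from $(1,\tau)$, we then get $[0,\tau]\subset T$. By (10), the convergence is uniform. Lower semicontinuity gives

$$J(c)=\tfrac12\ell^2+f(c(1))\le\liminf J(\gamma_n)=u(q).$$

Hence $q\in G$, and the claim is proved.

Finally, choose closed balls $B\subset B'\subset\Omega$ of the chart, centered at $q_0$, with different radii and so small that they are closed in $M$. We show that the closed set $A_\varepsilon:=B\cap\{\rho\ge\varepsilon\}$ is a Z-set of $M$.

Let $\chi:M\to[0,1]$ be continuous, equal to $1$ on a concentric ball larger than $B$, and supported in the interior of $B'$. Given $\alpha\in C(K,M)$, set $K':=\alpha^{-1}(B')$. By Theorem 2.2, there is a continuous map $\alpha':K'\to\{\rho<\varepsilon\}$ arbitrarily close to $\alpha|_{K'}$. Consider the map equal to

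$$\alpha+(\chi\circ\alpha)(\alpha'-\alpha)$$

on $K'$ and to $\alpha$ elsewhere. It is continuous and close to $\alpha$. Where $\chi\circ\alpha=1$, it takes values in $\{\rho<\varepsilon\}$. Elsewhere it misses $B$, provided that $\alpha'$ is close enough to $\alpha$. So it misses $A_\varepsilon$.

By the claim, $B\setminus G=\bigcup_kA_{1/k}$. Countably many such balls $B$ cover $M$, so $M\setminus G$ is negligible. The remaining assertions follow from Theorem 2.1. □

The Palais–Smale condition of [1, Definition 3.1] requires that sequences which approach a given level, and are almost critical in the contingent sense, have convergent subsequences. We obtain this at the lowest level.

**Corollary 3.1** *Under the assumptions of Theorem 3.1, for all $q$ outside a negligible set, every minimizing sequence of problem* (1) *has a subsequence converging to a solution. In particular, $f+\frac12d(q,\cdot)^2$ satisfies the Palais–Smale condition on $S$ at the level of its infimum.*

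*Proof* Let $q\in G$, and let $(x_n)$ be minimizing for (1). Join $q$ to $x_n$ by a path of constant speed and length at most $d(q,x_n)+1/n$. These paths are minimizing at $q$, so Definition 3.1 applies. □

The next application needs more than density of $G$. Call a geodesic from $q$ to a point of $S$ *shortest* iff its length is $d_S(q):=\inf_{x\in S}d(q,x)$.

**Corollary 3.2** *Let $S$ be a nonempty closed subset of a connected, geodesically complete manifold $M$. If every point of $M$ has at most one shortest geodesic to $S$, then $S$ is a strong deformation retract of $M$.*

*Proof* Take $f=0$ on $S$. Each $q\in G$ has exactly one shortest geodesic $c_q$. If $q_n\to q$ in $G$, then $(c_{q_n})$ is minimizing at $q$. Hence $q\mapsto c_q$ is continuous from $G$ to $C([0,1],M)$.

Cover $M\setminus S$ by open sets $W$ whose diameter is smaller than both $\inf_Wd_S$ and a normal radius on $W$. Let $\Phi:M\setminus S\to G\setminus S$ be the homeomorphism given by Theorem 2.1(ii) for this cover. Move $q\in M\setminus S$ first along $t\mapsto\exp_q(t\log_q\Phi(q))$ and then along $c_{\Phi(q)}$. This path depends continuously on $q$, ends in $S$, and has length at most $3d_S(q)$. The deformation therefore extends continuously by the identity on $S$. □

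For $M=H$, it follows that a nonempty closed set in which every point of $H$ has at most one nearest point is a retract of $H$, and hence contractible. No approximative compactness is assumed; compare the connectedness theorems for Chebyshev sets surveyed in [10]. For $S=\{p\}$, it follows that, if $M$ is not contractible, then every point $p$ is joined to some point by two distinct minimal geodesics.

## 4 Minimal Geodesics

We first state the Hopf–Rinow theorem contained in Theorem 3.1.

**Theorem 4.1** *Let $M$ be connected and geodesically complete.*

(i) *For each $p\in M$, every point outside a negligible subset of $M$ is joined to $p$ by a minimal geodesic.*

(ii) *Every pair outside a negligible subset of $M\times M$ is joined by a minimal geodesic.*

*Proof* For (i), take $S=\{p\}$ and $f(p)=0$ in Theorem 3.1.

For (ii), apply the same theorem to the Riemannian product $M\times M$, with $S$ the diagonal and $f=0$ on $S$. Then $u(p,q)=d(p,q)^2/4$. A minimizer consists of two geodesics, starting at $p$ and $q$, with a common endpoint. Their lengths satisfy $\ell_1^2+\ell_2^2=d(p,q)^2/2$, so $\ell_1+\ell_2\le d(p,q)$. Together they form a minimal geodesic from $p$ to $q$. □

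A negligible set may be dense. We are going to show that the exceptional set for minimal geodesics is not dense in any open set. Let $\operatorname{Exp}:TM\to M\times M$ be given by $\operatorname{Exp}(v):=(p,\exp_pv)$ for $v\in T_pM$, and set

$$D:=\{v\in TM : t\mapsto\exp(tv)\text{ is minimal on }[0,1+\varepsilon]\text{ for some }\varepsilon>0\}.$$

The proof uses the classical broken geodesics of Morse theory, with Lemma 3.2 in place of compactness.

**Theorem 4.2** *Let $M$ be connected and geodesically complete. Then $D$ is open, and $\operatorname{Exp}$ is a diffeomorphism of $D$ onto an open dense set $\mathcal U\subset M\times M$. Each pair in $\mathcal U$ is joined by a unique minimal geodesic, and $d^2$ is smooth on $\mathcal U$. For every $p\in M$, the map $\exp_p$ is a diffeomorphism of the open star-shaped set $D\cap T_pM$ onto an open dense subset of $M$.*

*Proof* Let $v\in D$, $c(t):=\exp(tv)$ and $\ell:=\|v\|$. Choose $k\ge2$ so large that $c$ is minimal on $[0,1+1/k]$ and that $\ell/k$ is smaller than a normal radius near $c([0,2])$. Set $c_j:=c(j/k)$ for $0\le j\le k+1$, and fix a chart around each $c_j$. Define

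$$E_n(x_0,\dots,x_n):=\sum_{j=1}^nd(x_{j-1},x_j)^2.$$

The infimum of $E_n$ over $x_1,\dots,x_{n-1}\in M$ is $d(x_0,x_n)^2/n$. For $n\le k+1$, the function $E_n$ is smooth near $(c_0,\dots,c_n)$.

First, we prove that the minimizer $\bar x:=(c_1,\dots,c_{k-1})$ of $E_k(c_0,\cdot,c_k)$ is nondegenerate. The point $(c_1,\dots,c_k)$ minimizes $E_{k+1}(c_0,\cdot,c_{k+1})$, so the Hessian $T=(T_{ij})$ of this function is a nonnegative operator on $H^k$. It is block tridiagonal. Up to isomorphisms, the block $T_{j+1,j}$ is the derivative of $\log_{c_{j+1}}$ at $c_j$, so it is invertible.

Let $w=(w_1,\dots,w_{k-1},0)$. The rows $k,k-1,\dots,2$ of $Tw$ determine successively $w_{k-1},\dots,w_1$. Hence there is a constant $C$ such that

$$\|w\|^2\le C\|Tw\|^2\le C\|T\|\langle Tw,w\rangle.$$

For such $w$, the form $\langle Tw,w\rangle$ is the Hessian of $E_k(c_0,\cdot,c_k)$ at $\bar x$. This Hessian is therefore coercive.

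By continuity of the Hessian and the implicit function theorem, there are an open ball $W$ around $\bar x$ and an open neighborhood $O$ of $(c_0,c_k)$ with the following property. For $(p,q)\in O$, the function $E_k(p,\cdot,q)$ is strongly convex on $W$, and it has a unique minimizer $x(p,q)\in W$, which depends smoothly on $(p,q)$.

Next, we claim that, after shrinking $O$, there is $\eta>0$ such that

$$E_k(p,x,q)\ge d(p,q)^2/k+\eta\qquad\text{for }(p,q)\in O,\ x\in M^{k-1}\setminus W. \tag{12}$$

Otherwise, there are chains $(x_0^n,\dots,x_k^n)$ with $x_0^n\to c_0$, $x_k^n\to c_k$ and $(x_1^n,\dots,x_{k-1}^n)\notin W$, along which $E_k\to\ell^2/k$. Put $d_j^n:=d(x_{j-1}^n,x_j^n)$. Since $\liminf_n\sum_jd_j^n\ge\ell$, we get $\sum_j(d_j^n-\ell/k)^2\to0$.

Append the point $x_{k+1}^n:=c_{k+1}$. By minimality of $c$, we have $d(x_0^n,x_{k+1}^n)\to(k+1)\ell/k$. The triangle inequality now gives $d(x_i^n,x_j^n)\to|i-j|\ell/k$ for all $i,j$. The last two points of the chain converge to $c_k$ and $c_{k+1}$. Applying Lemma 3.2 backwards along $c$, we obtain $x_j^n\to c_j$ for $j=k-1,\dots,1$. This contradiction proves (12).

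Thus, for $(p,q)\in O$, the point $x(p,q)$ is the unique global minimizer of $E_k(p,\cdot,q)$, and

$$d(p,q)^2=kE_k(p,x(p,q),q). \tag{13}$$

In particular, $d^2$ is smooth on $O$. For $O$ small, consecutive points of this chain are joined by unique minimal geodesics. By (13), their concatenation has length at most $d(p,q)$, so it is a minimal geodesic. Conversely, the equally spaced points of any minimal geodesic from $p$ to $q$ minimize $E_k(p,\cdot,q)$. This proves uniqueness.

The initial velocities of this geodesic and of its reverse are the smooth maps

$$\Lambda(p,q):=k\log_px_1(p,q),\qquad \Lambda'(p,q):=k\log_qx_{k-1}(p,q).$$

Since $\exp_p\Lambda(p,q)=q$ and $\exp_q\Lambda'(p,q)=p$, the operators $\partial_q\Lambda:T_qM\to T_pM$ and $\partial_p\Lambda':T_pM\to T_qM$ are bounded below. Differentiating (13) shows that $-\Lambda$ and $-\Lambda'$ are the partial gradients of $\frac12d^2$. By symmetry of second derivatives, the two operators are adjoint to each other. Hence they are invertible, and $\Lambda:O\to TM$ is a local diffeomorphism.

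Therefore $\Lambda(O)$ is an open neighborhood of $v$ which consists of initial velocities of minimal geodesics. Being open, it is contained in $D$. So $D$ is open, and $\operatorname{Exp}|_D$ is a local diffeomorphism with local inverse $\Lambda$. It is injective by the uniqueness just proved.

Finally, fix $p$. By Theorem 4.1(i), the points $\exp_pw$ for which $t\mapsto\exp_p(tw)$ is minimal on $[0,1]$ are dense in $M$. For such $w$, we have $tw\in D$ whenever $0\le t<1$. Hence $D\cap T_pM$ is star-shaped and its image is dense. □

The rest of the section concerns sharpness. The following theorem identifies, up to homeomorphism, the closed sets on which minimal geodesics can fail to exist.

**Theorem 4.3** *Let $M$ be connected and complete. A closed set $A\subset M$ is a Z-set if and only if there are a complete Riemannian manifold $M'$, a point $p\in M'$ and a homeomorphism $\Phi:M\to M'$ such that no point of $\Phi(A)$ is joined to $p$ by a minimal geodesic.*

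*Proof* If such data exist, then $\Phi(A)$ is a closed subset of a negligible set, by Theorem 4.1. By Theorem 2.1(i), it is a Z-set, and so is $A$.

Conversely, let $A$ be a Z-set. Let $\Sigma$ be Grossman's ellipsoid [2]. It is complete and has two points $a,b$ which are joined by no minimal geodesic. It is homeomorphic to the unit sphere of $H$, and hence to $H$ [22]. By Theorem 2.1(iii), there is a homeomorphism of $M$ onto the Riemannian product $M':=M\times H\times\Sigma$ which maps $A$ into $M\times H\times\{b\}$. Each component of a minimal geodesic in a product is minimal, so any $p\in M\times H\times\{a\}$ has the required property. □

**Example 4.1** On the cylinder $\mathbb S^1\times H$, the points joined to $(1,0)$ by two minimal geodesics form the hypersurface $\{-1\}\times H$. Every noncontractible loop meets it. Hence uniqueness cannot be added to Theorem 4.1.

The last example shows that translations, including random ones, cannot replace the continuous perturbations of Theorem 3.1. It rests on a family of unit balls with small finite dimensional sections, an idea used by Matoušek and Matoušková [18] to construct nonsmooth norms. Recall that a Borel set $Z\subset H$ is *Haar null* iff some Borel probability measure vanishes on all translates of $Z$.

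**Example 4.2** Let $e_0,e_1,\dots$ be an orthonormal basis of $H$, and let $H_0:=e_0^\perp$. Choose finitely supported vectors $y_k$ which form a dense subset of the ball $\{z\in H_0:\|z\|<1/10\}$. Choose integers $4<n_1<n_2<\cdots$ with $y_k\in\operatorname{span}\{e_1,\dots,e_{n_k-1}\}$. Let $\Gamma$ be the additive group generated by

$$b_k:=2e_0+y_k+e_{n_k},\qquad k\in\mathbb N.$$

Consider $g=\sum m_jb_j\in\Gamma$, and let $k$ be the largest index with $m_k\ne0$. Then $\langle g,e_{n_k}\rangle=m_k$, so $\|g\|\ge1$. Hence $M:=H/\Gamma$ is a complete flat manifold. The class of $q\in H$ is joined to the class of $0$ by a minimal geodesic if and only if $q$ has a nearest point in $\Gamma$. Let $Z$ be the Borel set of points of $H$ without a nearest point in $\Gamma$.

If $|m_k|=1$ and $j<k$ is the next index with $m_j\neq0$, then $|\langle g,e_{n_j}\rangle|\ge9/10$. So the projection onto $H_0$ of any element of $\Gamma$ other than $0$ and the $\pm b_k$ has norm greater than $1.3$.

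Let $q=(2+s)e_0+z$, where $|s|<1/10$, $z\in H_0$ and $\|z\|<1/10$. Then

$$\|q-b_k\|^2=1+s^2+\|z-y_k\|^2-2\langle z,e_{n_k}\rangle.$$

A subsequence of $(y_k)$ tends to $z$, so $d_\Gamma(q)^2\le1+s^2$. Every element of $\Gamma$ other than the $b_k$ is at squared distance greater than $1+s^2$ from $q$. Therefore $q\in Z$ unless

$$\|z-y_k\|^2\le2\langle z,e_{n_k}\rangle\quad\text{for some }k. \tag{14}$$

Let $\Delta$ be the disc of radius $1/20$ centered at $2e_0$ in $2e_0+\operatorname{span}\{e_1,\dots,e_4\}$, and let $\omega$ be the volume of the unit ball of $\mathbb R^4$. Let $w\in H$ with $\|w\|<10^{-3}$. The points of $\Delta+w$ which satisfy (14) have four dimensional measure at most

$$\sum_k4\omega\langle w,e_{n_k}\rangle^2\le4\omega\|w\|^2<\omega\,20^{-4}.$$

So every such translate of $\Delta$ meets $Z$ in a set of positive measure. Nevertheless, by Theorem 3.1 with $S=\Gamma$, arbitrarily small continuous perturbations of $\Delta$ miss $Z$.

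Any Borel probability measure on $H$ has a translate $\nu$ which gives positive mass to $\{\|w\|<10^{-3}\}$. By Fubini's theorem, $\nu(Z-y)>0$ for some $y\in\Delta$. Thus $Z$ is not Haar null.

## 5 Conclusions

On a connected, geodesically complete, separable Hilbert manifold, the proximal problem of a proper lower semicontinuous function which is bounded below can lose compactness only on a countable union of Z-sets. Its solvability can therefore be arranged simultaneously for all members of a compact family of parameters. For minimal geodesics the exceptional set is also nowhere dense, and the Riemannian logarithm is defined and smooth on an open dense set of pairs. The description by Z-sets is topologically exact for closed sets, and it has no analogue for Haar null sets. We do not know whether the closure of the set of points not joined to a given point by a minimal geodesic is always a Z-set.
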